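\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\al}{\alpha}

\title{\bf Massive correlations of non-Hermitian Dirac operators\\
in three-dimensional QCD from the method of moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Akemann's formulas for the complex
eigenvalue correlations in the Gaussian matrix model of three-dimensional QCD
with $2N_f$ massive flavors. It covers finite $N$ and the microscopic limits at
the origin at weak and strong non-Hermiticity, for any fixed number of points and
flavors. The convergence is locally uniform in the rescaled eigenvalues and
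masses, and the masses may coincide or vanish. Both limits come from one Gaussian
integral, which is Mehler's formula. At weak non-Hermiticity this integral gives
the moments of a measure on $[0,1]$, and the kernel is the measure of an interval.
Positivity and Weierstrass' approximation theorem then finish the proof. No
asymptotics of special functions and no saddle point analysis are needed. The same
argument yields the kernel of Fyodorov, Khoruzhenko and Sommers at every fixed
point of the bulk.
\end{abstract}

\section{Introduction}

A quark chemical potential destroys the Hermiticity of the Dirac operator and
moves its eigenvalues into the complex plane \cite{Steph}. Random matrix models
describe this effect on the scale of the level spacing. For three-dimensional QCD
(QCD$_3$), Akemann \cite{A01} replaced the Hermitian matrix of \cite{VZ} by a
matrix $J$ from the elliptic Ginibre ensemble, with the quarks entering through
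the factor $\prod_{f=1}^{N_f}|\det(J-im_f)|^2$. He expressed all $k$-point
functions as ratios of two determinants: at finite $N$, at weak non-Hermiticity,
and at strong non-Hermiticity. Our aim is a simpler proof of these three formulas.

The derivation in \cite{A01} has an algebraic and an analytic part. The algebraic
part, adapted from \cite{AK}, absorbs the masses into the Vandermonde determinant.
It is short and we keep it. The analytic part is the large-$N$ limit of a sum of
$N$ products of Hermite polynomials, which \cite{A01} quotes from Fyodorov,
Khoruzhenko and Sommers \cite{FKS97,FKS98}. The difficulty lies in the weak limit,
where the truncation of the sum is felt at leading order.

Several treatments of this limit exist. The original one inserts integral
representations of the Hermite polynomials. It was made rigorous in \cite{ACV}
with uniform asymptotics of the incomplete gamma function. Ameur and Byun \cite{AB}
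combine Ward's equation with estimates for Hermite polynomials. At the origin, the
shortest route known to us is that of \cite{A02}. There one finds the sine or
cosine asymptotics of each polynomial and its normalization, treats even and odd
degrees separately, and passes to a Riemann integral. Closest to our work is that
of Akemann, Duits and Molag \cite{ADM}. They extract the truncated sum from
Mehler's formula \cite{Mehler} by a contour integral, which they analyze by
deforming the contour and estimating the contributions of the saddle points and of
the branch cut.

We observe that Mehler's formula does not have to be inverted. On the diagonal
the terms of the sum are non-negative. It is therefore enough to damp the $n$-th
term by $e^{-ln/N}$, with $l=0,1,2,\ldots$, and to let $N\to\infty$ in the
resulting Gaussian integral. The damping turns into a factor $e^{-lu^2}$ under a
Fourier integral, and so the cutoff $n<N$ turns into $u^2<1$. We never estimate an
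individual polynomial. The strong limit is the same Gaussian integral without
damping.

The passage from exponential to sharp cutoffs by polynomial approximation is due
to Karamata \cite{Kar}, and we include its proof. Its use with heat kernels is
classical in spectral theory, see \cite{Kac}. Mehler's formula is also the usual
tool at strong non-Hermiticity, see \cite{KS}. Our contribution is to apply
Karamata's argument to the weakly non-Hermitian kernel, for which we know of no
earlier reference. Beyond it we use only Gaussian integrals and elementary facts
about determinants and analytic functions.

Section \ref{finite} defines the model and contains everything that holds at
finite $N$, together with the treatment of equal masses. The weak and the strong
limit are taken in sections \ref{weak} and \ref{strong}. Section \ref{concl} has
our conclusions.

\section{The model and its correlation functions at finite $N$}
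\label{finite}

Let $0\le\tau<1$. The model of \cite{A01} is given by the following probability
density for $N$ complex eigenvalues,
\begin{equation}
{\cal P}_N(z_1,\ldots,z_N)=\frac{1}{{\cal Z}}\,|\Delta_N(z)|^2
\prod_{j=1}^N\Big(w^2(z_j)\prod_{f=1}^{N_f}|z_j-im_f|^2\Big),
\qquad
w^2(z)=e^{-\frac{N}{1-\tau^2}(|z|^2-\tau\re z^2)},
\label{model}
\end{equation}
where $\Delta_N(z)=\prod_{j>l}(z_j-z_l)$. The physical masses $m_f$ are real, but
we allow any complex values. For $1\le k\le N$ the correlation functions are
\begin{equation}
R_N^{(2N_f)}(z_1,\ldots,z_k)=\frac{N!}{(N-k)!}
\int d^2z_{k+1}\cdots d^2z_N\ {\cal P}_N(z_1,\ldots,z_N).
\end{equation}
They are continuous in the masses. Throughout, $k$ and $N_f\ge0$ are fixed and
\[
M=N+N_f .
\]
By $R_M^{(0)}$ we mean the correlation functions of $M$ eigenvalues without
quarks, with the \emph{same} weight $w^2$.

All results have a common form. For a kernel $F(\xi,\eta)$ which is entire in
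$\xi$ and $\eta^*$, put
\begin{equation}
\D[F](\xi_1,\ldots,\xi_k;a_1,\ldots,a_{N_f})=
\frac{\det\begin{bmatrix}F(\xi_j,\xi_l)&F(\xi_j,a_h)\\
F(a_f,\xi_l)&F(a_f,a_h)\end{bmatrix}}{\det\,[F(a_f,a_h)]},
\qquad
\begin{array}{l}1\le j,l\le k,\\ 1\le f,h\le N_f.\end{array}
\label{D}
\end{equation}
Empty determinants equal $1$. If $F(\xi,\eta)$ is multiplied by
$b(\xi)b(\eta)^*$ with a zero-free function $b$, then $\D[F]$ is multiplied by
$\prod_{j=1}^k|b(\xi_j)|^2$.

\subsection{Two Gaussian integrals}

In the variable $\zeta=\sqrt N z$ the weight is proportional to the probability
density
\begin{equation}
\gamma(\zeta)=\frac{1}{\pi\sqrt{1-\tau^2}}
\exp\Big[-\frac{(\re\zeta)^2}{1+\tau}-\frac{(\im\zeta)^2}{1-\tau}\Big].
\end{equation}
Define polynomials $p_n(\zeta)=\zeta^n/\sqrt{n!}+\ldots$ by
\begin{equation}
G(s,\zeta)=e^{s\zeta-\tau s^2/2}=\sum_{n\ge0}p_n(\zeta)\frac{s^n}{\sqrt{n!}} .
\end{equation}
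These are rescaled Hermite polynomials. We integrate $GG^*$ once over $\zeta$ and
once over $s$, in the manner of Bargmann \cite{Bar}.

The moment generating function of $\gamma$ is
$\int d^2\zeta\,\gamma\,e^{s\zeta+r^*\zeta^*}=e^{sr^*+\tau(s^2+r^{*2})/2}$, so
\[
\int d^2\zeta\ \gamma(\zeta)\,G(s,\zeta)G(r,\zeta)^*=e^{sr^*}.
\]
Comparing Taylor coefficients shows that the $p_n$ are orthonormal with respect to
$\gamma$, as is known from \cite{EM,FGIL}.

Next let $t>0$ and $t\tau<1$. The monomials $s^n$ are orthogonal on circles around
the origin, and $\int d^2s\,|s|^{2n}e^{-|s|^2/t}=\pi t^{n+1}n!$. Writing
$s=s_1+is_2$ we obtain
\begin{align}
\sum_{n\ge0}t^np_n(\zeta)p_n(\omega)^*
&=\frac{1}{\pi t}\int d^2s\ e^{-|s|^2/t}\,G(s,\zeta)G(s,\omega)^*
\label{parseval}\\
&=\frac{1}{\pi t}
\int_{-\infty}^\infty ds_1\,e^{-(1/t+\tau)s_1^2+s_1(\zeta+\omega^*)}
\int_{-\infty}^\infty ds_2\,e^{-(1/t-\tau)s_2^2+is_2(\zeta-\omega^*)} .
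\label{mehler}
\end{align}
Termwise integration is justified by positivity when $\zeta=\omega$, and then by
the Cauchy--Schwarz inequality in general. Eq.\ (\ref{mehler}) is Mehler's
formula, with the two integrals left undone.

\subsection{The ratio of determinants}

Let $S_M(\zeta,\omega)=\sum_{n<M}p_n(\zeta)p_n(\omega)^*$. For $0\le r\le M$ one
has the classical identity \cite{Mehta}
\begin{equation}
\int|\Delta_M(x_1,\ldots,x_M)|^2\prod_{j>r}\gamma(x_j)\,d^2x_j
=C_M\,(M-r)!\det_{1\le j,l\le r}[S_M(x_j,x_l)],
\qquad C_M=\prod_{n<M}n!\,.
\label{gaudin}
\end{equation}
To see this, write $\Delta_M=\sqrt{C_M}\det[p_n(x_j)]$ and expand along the first
$r$ variables:
\[
\det[p_n(x_j)]=\sum_{|I|=r}\pm\det[p_n(x_j)]_{n\in I,\,j\le r}\,
\det[p_n(x_j)]_{n\notin I,\,j>r},\qquad I\subset\{0,\ldots,M-1\}.
\]
Since the $p_n$ are orthonormal, the last factors are orthogonal for different $I$
and have squared norm $(M-r)!$. The remaining sum of squared minors is
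$\det[S_M(x_j,x_l)]$ by the Cauchy--Binet formula.

Now put $\zeta_j=\sqrt Nz_j$ and $a_f=i\sqrt Nm_f$, with distinct masses. As in
\cite{AK,A01}, the density (\ref{model}) is proportional to
$|\Delta_M(a_1,\ldots,a_{N_f},\zeta_1,\ldots,\zeta_N)|^2\prod_j\gamma(\zeta_j)$.
We apply eq.\ (\ref{gaudin}) with $r=N_f+k$ to the marginal and with $r=N_f$ to
the normalization, which is positive. The factorials cancel and leave
\begin{equation}
R_N^{(2N_f)}(z_1,\ldots,z_k)=N^k\prod_{j=1}^k\gamma(\zeta_j)\
\D[S_M](\zeta_1,\ldots,\zeta_k;a_1,\ldots,a_{N_f}).
\label{exact}
\end{equation}
For $M$ eigenvalues without quarks the same computation gives
$R_M^{(0)}(z_1,\ldots,z_r)=N^r\prod_j\gamma(\zeta_j)\det[S_M(\zeta_j,\zeta_l)]$.
This proves the first formula of \cite{A01}.\footnote{The lower index of the
denominator is misprinted in \cite{A01}, as noted in \cite{A02}.}

\begin{theorem}\label{T1}
For $0\le\tau<1$, $1\le k\le N$ and distinct masses,
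\begin{equation}
R_N^{(2N_f)}(z_1,\ldots,z_k)=
\frac{R_{N+N_f}^{(0)}(z_1,\ldots,z_k,im_1,\ldots,im_{N_f})}
{R_{N+N_f}^{(0)}(im_1,\ldots,im_{N_f})} .
\end{equation}
This formula and eq.\ (\ref{exact}) extend to equal masses by continuity.
\end{theorem}

\subsection{Limits of the ratio and equal masses}

To take limits in eq.\ (\ref{exact}) we must control the denominator, which
vanishes when masses coincide. The usual remedy is to differentiate rows and
columns \cite{AV}. Divided differences do this uniformly.

\begin{lemma}\label{L}
Let $F(\xi,\eta)=\int d\sigma(s)\,e^{s\xi}(e^{s\eta})^*$, where $\sigma$ is a
positive measure on $\C$ whose support contains a segment and which integrates
$e^{C|s|}$ for every $C$. Then $\D[F]$ extends continuously to $\C^{k+N_f}$. If
kernels $F_N$, entire in $\xi$ and $\eta^*$, converge to $F$ locally uniformly,
then $\D[F_N]\to\D[F]$ locally uniformly on $\C^{k+N_f}$.
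\end{lemma}

\begin{proof}
Restrict all arguments to a compact set, fix a circle around it, and let
\[
L_f\varphi=\frac{1}{2\pi i}\oint\frac{\varphi(x)\,dx}{(x-a_1)\cdots(x-a_f)} .
\]
In both determinants of eq.\ (\ref{D}), replace evaluation at $a_f$ by $L_f$ in
the rows and by the conjugate functional in the columns. For distinct $a_f$ this
is an invertible triangular transformation, and the ratio is unchanged. The new
entries are continuous in all arguments, and those of $F_N$ converge uniformly to
those of $F$.

The new denominator for $F$ is the Gram determinant in $L^2(\sigma)$ of the entire
functions
\[
s\mapsto L_f(e^{s\,\cdot})=\frac{s^{f-1}}{(f-1)!}+O(s^f),\qquad f=1,\ldots,N_f .
\]
They vanish to different orders at $s=0$, so no nontrivial linear combination
vanishes on a segment. The Gram determinant is therefore positive, and by
continuity it is bounded away from zero on the compact set.
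\end{proof}

\section{The microscopic limit at weak non-Hermiticity}
\label{weak}

In this limit $\tau$ depends on $N$, and we scale
\begin{equation}
2N(1-\tau)\to\al^2,\qquad z_j=\xi_j/N,\qquad m_f=\mu_f/N ,
\label{weakscale}
\end{equation}
with $0<\al<\infty$. Put $\psi_n(\xi)=N^{-1/4}p_n(\xi/\sqrt N)$. In view of
eq.\ (\ref{exact}) we need the limit of $\sum_{n<M}\psi_n(\xi)\psi_n(\eta)^*$.

For a bounded measurable function $\phi$ on $[0,1]$ define the kernels
\begin{align}
A_N[\phi](\xi,\eta)&=\sum_{n\ge0}\phi(e^{-n/M})\,\psi_n(\xi)\psi_n(\eta)^*,\\
A[\phi](\xi,\eta)&=\int_{-\infty}^\infty\frac{du}{\sqrt{2\pi}}\,
\phi(e^{-u^2})\,e^{-\al^2u^2/2+iu(\xi-\eta^*)} .
\end{align}
Let $\chi$ be the indicator function of the interval $(1/e,1]$. Then $A_N[\chi]$
is the sum that we need, and $A[\chi](\xi,\eta)=g_\al(\xi-\eta^*)$ with
\begin{equation}
g_\al(\xi)=\int_{-1}^1\frac{du}{\sqrt{2\pi}}\,e^{-\al^2u^2/2+iu\xi} .
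\label{g}
\end{equation}
We show in two steps that $A_N[\chi]\to A[\chi]$ locally uniformly.

\medskip\noindent\emph{Moments.}
Fix $l\in\{0,1,2,\ldots\}$. In eq.\ (\ref{mehler}) take $t=e^{-l/M}$,
$\zeta=\xi/\sqrt N$ and $\omega=\eta/\sqrt N$, and substitute $s_2=\sqrt Nu$. The
$s_1$-integral tends to $\sqrt{\pi/2}$, and $N(1/t-\tau)\to l+\al^2/2>0$. Hence
\begin{equation}
\sum_{n\ge0}e^{-ln/M}\psi_n(\xi)\psi_n(\eta)^*\ \longrightarrow\
\int_{-\infty}^\infty\frac{du}{\sqrt{2\pi}}\,e^{-lu^2}\,
e^{-\al^2u^2/2+iu(\xi-\eta^*)}
\label{moments}
\end{equation}
locally uniformly. By linearity, $A_N[P]\to A[P]$ for every polynomial $P$.

\medskip\noindent\emph{Positivity.}
Fix a compact set $B\subset\C$ and let $\|\cdot\|$ be the supremum norm on
$B\times B$. If $0\le\phi\le\phi'$, the Cauchy--Schwarz inequality gives
\[
|A_N[\phi](\xi,\eta)|^2\le A_N[\phi'](\xi,\xi)\,A_N[\phi'](\eta,\eta),
\qquad\text{so that}\qquad\|A_N[\phi]\|\le\|A_N[\phi']\| .
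\]
The same holds for $A$. For polynomials with $P\le\chi\le Q$ on $[0,1]$ we apply
this to $0\le\chi-P\le Q-P$:
\begin{equation}
\|A_N[\chi]-A[\chi]\|\le\|A_N[Q-P]\|+\|A_N[P]-A[P]\|+\|A[Q-P]\|
\ \longrightarrow\ 2\|A[Q-P]\| .
\label{sandwich}
\end{equation}
Given $0<\epsilon<1$, Weierstrass' theorem, applied to piecewise linear functions
below and above $\chi$, provides such $P$ and $Q$ with $Q-P\le2$ on $[0,1]$ and
$Q-P\le\epsilon$ outside the $\epsilon$-neighborhood of $1/e$. As $\epsilon\to0$,
dominated convergence gives $\|A[Q-P]\|\to0$, because $e^{-u^2}=1/e$ only at
$u=\pm1$. Thus $\|A_N[\chi]-A[\chi]\|\to0$.

\medskip
It remains to collect the factors. Eq.\ (\ref{exact}) reads
\begin{equation}
N^{-2k}R_N^{(2N_f)}\Big(\frac{\xi_1}{N},\ldots,\frac{\xi_k}{N}\Big)
=\prod_{j=1}^k\frac{\gamma(\xi_j/\sqrt N)}{\sqrt N}\
\D\big[A_N[\chi]\big](\xi_1,\ldots,\xi_k;i\mu_1,\ldots,i\mu_{N_f}).
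\label{collect}
\end{equation}
Since $N(1-\tau^2)\to\al^2$, the $j$-th prefactor tends locally uniformly to
$e^{-2(\im\xi_j)^2/\al^2}/(\pi\al)$. Lemma \ref{L} applies to $g_\al(\xi-\eta^*)$,
with $s=iu$ running over the segment $[-i,i]$. We have proved the second formula
of \cite{A01}.\footnote{The powers of $N$ in Theorems \ref{T2} and \ref{T3} are
those required by the planar measure $d^2z$. They differ from the ones printed in
\cite{A01}; for the weak limit compare \cite{A02}.}

\begin{theorem}\label{T2}
In the limit (\ref{weakscale}) with $0<\al<\infty$, the functions
$N^{-2k}R_N^{(2N_f)}(\xi_1/N,\ldots,\xi_k/N)$ converge to
\begin{equation}
\rho_S^{(2N_f)}(\xi_1,\ldots,\xi_k)=
\prod_{j=1}^k\frac{e^{-2(\im\xi_j)^2/\al^2}}{\pi\al}\
\frac{\det\begin{bmatrix}g_\al(\xi_j-\xi_l^*)&g_\al(\xi_j+i\mu_h^*)\\
g_\al(i\mu_f-\xi_l^*)&g_\al(i\mu_f+i\mu_h^*)\end{bmatrix}}
{\det\,[g_\al(i\mu_f+i\mu_h^*)]} .
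\label{weakresult}
\end{equation}
The ratio extends continuously to equal masses, and the convergence is locally
uniform in $(\xi_1,\ldots,\xi_k,\mu_1,\ldots,\mu_{N_f})\in\C^{k+N_f}$.
\end{theorem}

As an example take $N_f=2$ and $\mu_1=\mu_2=0$. Then $L_1\varphi=\varphi(0)$ and
$L_2\varphi=\varphi'(0)$. As $g_\al'(0)=0$, the Gram matrix is diagonal and
\begin{equation}
\rho_S^{(4)}(\xi)=\frac{e^{-2(\im\xi)^2/\al^2}}{\pi\al}
\left\{g_\al(2i\im\xi)-\frac{|g_\al(\xi)|^2}{g_\al(0)}
+\frac{|g_\al'(\xi)|^2}{g_\al''(0)}\right\}.
\end{equation}
Integration by parts gives
$\al^2g_\al'(\xi)=\sqrt{2/\pi}\,e^{-\al^2/2}\sin\xi-\xi g_\al(\xi)$. This
reproduces the corresponding example in the preprint of \cite{A01}, except that a
factor $\al^{-2}$ is missing from the last term there.

\subsection{Back to real eigenvalues}

As $\al\to0$ we have $g_\al(\xi)\to\sqrt{2/\pi}\,\sin\xi/\xi$ locally uniformly,
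while $e^{-2y^2/\al^2}/(\pi\al)\to\delta(y)/\sqrt{2\pi}$. Lemma \ref{L} also
covers the limiting kernel. Against continuous test functions of compact support
we therefore find
\begin{equation}
\rho_S^{(2N_f)}(\xi_1,\ldots,\xi_k)\ \longrightarrow\
\prod_{j=1}^k\delta(\im\xi_j)\
\D\Big[\frac{\sin(\xi-\eta^*)}{\pi(\xi-\eta^*)}\Big]
(\xi_1,\ldots,\xi_k;i\mu_1,\ldots,i\mu_{N_f}),
\end{equation}
which is the Hermitian limit obtained in \cite{A01}.

\subsection{Away from the origin}

This subsection is not needed for the three theorems. Fix $X\in(-2,2)$ and modify
the scaling (\ref{weakscale}) to $z_j=X+\xi_j/N$ and $im_f=X+i\mu_f/N$. We show
that Theorem \ref{T2} remains true if the limits $\pm1$ in eq.\ (\ref{g}) are
replaced by $\pm\pi\nu(X)$, where $\nu(X)=\frac{1}{2\pi}\sqrt{4-X^2}$ is the
semicircle density. For $N_f=0$ this is the bulk result of \cite{FKS97}.

Put $\zeta=\sqrt NX+\xi/\sqrt N$ and $\omega=\sqrt NX+\eta/\sqrt N$, and redefine
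\[
\psi_n(\xi)=N^{-1/4}b(\xi)\,p_n(\zeta),\qquad
b(\xi)=\exp\Big[-\frac{NX^2/2+X\xi}{1+\tau}\Big].
\]
The $s_2$-integral in eq.\ (\ref{mehler}) is unchanged. The $s_1$-integral,
multiplied by $b(\xi)b(\eta)^*$, equals
\[
\sqrt{\frac{\pi}{1/t+\tau}}\,
\exp\Big[\big(NX^2+X(\xi+\eta^*)\big)
\Big(\frac{1}{1/t+\tau}-\frac{1}{1+\tau}\Big)+O(1/N)\Big]
\ \longrightarrow\ \sqrt{\frac\pi2}\,e^{-lX^2/4}.
\]
Hence eq.\ (\ref{moments}) holds with $e^{-l(u^2+X^2/4)}$ in place of $e^{-lu^2}$.
The estimate (\ref{sandwich}) applies with $\phi(e^{-u^2-X^2/4})$ in the
definition of $A[\phi]$, and $\chi$ now selects $u^2+X^2/4<1$, that is
$|u|<\pi\nu(X)$. The prefactors in eq.\ (\ref{collect}) become
$N^{-1/2}\gamma(\zeta_j)/|b(\xi_j)|^2$, which is identical to their value at
$X=0$. Lemma \ref{L} completes the proof as before.

\section{The microscopic limit at strong non-Hermiticity}
\label{strong}

Now $\tau\in[0,1)$ is fixed, and we scale
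\begin{equation}
z_j=\xi_j/\sqrt N,\qquad m_f=\mu_f/\sqrt N .
\label{strongscale}
\end{equation}
In eq.\ (\ref{exact}) we have $\zeta_j=\xi_j$ and $a_f=i\mu_f$, and the $p_n$ do
not depend on $N$. Choose $t>1$ with $t\tau<1$. Then
\[
\sum_{n\ge M}|p_n(\xi)|^2\le t^{-M}\sum_{n\ge0}t^n|p_n(\xi)|^2,
\]
and the last sum is locally bounded by eq.\ (\ref{mehler}). By the Cauchy--Schwarz
inequality, $S_M$ converges locally uniformly to the full sum $S_\infty$.
Eq.\ (\ref{parseval}) at $t=1$ shows that $S_\infty$ satisfies the assumptions of
Lemma \ref{L}, with $d\sigma=\pi^{-1}e^{-|s|^2-\tau\re s^2}d^2s$. Doing the two
integrals in eq.\ (\ref{mehler}) gives, with $c=1/(1-\tau^2)$,
\begin{equation}
S_\infty(\xi,\eta)=b(\xi)b(\eta)^*\,e^{c\xi\eta^*},\qquad
b(\xi)=c^{1/4}e^{-c\tau\xi^2/2}.
\end{equation}
We take the factors $b$ out of $\D$ and use
$\gamma(\xi)|b(\xi)|^2=(c/\pi)e^{-c|\xi|^2}$. This proves the third formula of
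\cite{A01}.

\begin{theorem}\label{T3}
For fixed $\tau\in[0,1)$ and the scaling (\ref{strongscale}), the functions
$N^{-k}R_N^{(2N_f)}(\xi_1/\sqrt N,\ldots,\xi_k/\sqrt N)$ converge to
\begin{equation}
\rho_S^{(2N_f)}(\xi_1,\ldots,\xi_k)=
\prod_{j=1}^k\frac{c}{\pi}\,e^{-c|\xi_j|^2}\
\frac{\det\begin{bmatrix}e^{c\xi_j\xi_l^*}&e^{-ic\xi_j\mu_h^*}\\
e^{ic\mu_f\xi_l^*}&e^{c\mu_f\mu_h^*}\end{bmatrix}}
{\det\,[e^{c\mu_f\mu_h^*}]},
\qquad c=\frac{1}{1-\tau^2}.
\end{equation}
The ratio extends continuously to equal masses, and the convergence is locally
uniform in $(\xi_1,\ldots,\xi_k,\mu_1,\ldots,\mu_{N_f})\in\C^{k+N_f}$.
\end{theorem}

When all masses vanish, $L_f$ extracts the Taylor coefficient of order $f-1$. The
Gram matrix of $e^{c\xi\eta^*}$ is then diagonal with entries $c^n/n!$, and
\begin{equation}
\rho_S^{(2N_f)}(\xi)=\frac c\pi
\Big\{1-e^{-c|\xi|^2}\sum_{n<N_f}\frac{(c|\xi|^2)^n}{n!}\Big\}.
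\end{equation}
The cases $N_f=1$ and $N_f=2$ are the massless densities given in \cite{A01}.

\section{Conclusions}
\label{concl}

We have proved the three formulas of \cite{A01} for all $k$ and $N_f$, including
equal and vanishing masses. The only property of the Hermite polynomials that
entered is their generating function. The weak limit, for which earlier
derivations need an asymptotic analysis of special functions or of contour
integrals, is reduced to the Gaussian limit (\ref{moments}) and the inequality
(\ref{sandwich}). Moving away from the origin only adds a constant to $u^2$, and
this constant produces the semicircle.

As written, the argument gives no rate of convergence in the weak limit, whereas
the longer analyses in \cite{ACV,ADM} do. It also relies on the Gaussian weight,
so it does not address the universality conjectured in \cite{A01} and studied in
\cite{A02,ACV}. For another weight with a determinantal structure, the positivity
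step would apply unchanged once the analogue of eq.\ (\ref{moments}) is known.

\end{document}
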